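\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\lmo}{LMO}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{One comparison of distances reduces high-precision\\
linear minimization to projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodstock showed, with an explicit error bound, that one projection
onto a compact convex set nearly minimizes a given linear function
over that set. This note derives the full theorem from the definition
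of a nearest point, using one comparison of distances and the triangle
inequality. No optimality condition, normal cone, or auxiliary lemma
is invoked. The exact result for polyhedral sets, which Woodstock
obtained separately through duality, is then deduced from the theorem
in a few lines.
\end{abstract}

\section{Introduction}

\begin{notation}
Throughout, $C$ is a nonempty compact convex subset of a real Hilbert
space $(\HH,\scal{\cdot}{\cdot})$, and
\[
\delta_C=\max_{c,c'\in C}\|c-c'\|,\qquad \mu_C=\max_{c\in C}\|c\|.
\]
For $x\in\HH$, we write $\proj_C(x)$ for the point of $C$ nearest to
$x$, and $\lmo_C(x)$ for the set of minimizers of $\scal{\cdot}{x}$
over $C$, i.e., the valid outputs of a \emph{linear minimization
oracle}. A point of $C$ at which $\scal{\cdot}{x}$ exceeds its minimum
by at most $\varepsilon$ is an \emph{$\varepsilon$-approximate LMO}
of $x$.
\end{notation}

\begin{assumption}\label{as:cost}
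Statements about cost refer to the model of \cite{Wood25}: optimal
algorithms for projection and for $\varepsilon$-approximate linear
minimization over $C$ use, in the worst case, finite numbers $P$ and
$L(\varepsilon)$ of real vector-arithmetic operations.
\end{assumption}

Frank--Wolfe methods are attractive when minimizing a linear function
costs less than projecting, and the two costs have been compared for
many individual sets \cite{Comb21}. Woodstock
\cite[Theorem~2]{Wood25} obtained a comparison valid for every $C$ by
bounding the error of $\proj_C(-\lambda x)$ as an approximate LMO of
$x$. This approximation is also studied in \cite{Mort20,Felz25}, and
Hu \cite{Hu26} treats inexact projections with a weaker bound. For
linear programs, exactness at large $\lambda$ goes back to Mangasarian
and Meyer \cite{Mang79}.

The proof in \cite{Wood25} describes linear minimizers through
subdifferentials and normal cones. It combines this description with
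the variational inequality
\begin{equation}\label{e:vi}
(\forall y\in\HH)(\forall c\in C)\qquad
\scal{y-\proj_C(y)}{c-\proj_C(y)}\leq 0
\end{equation}
to show that every projection solves an auxiliary linear minimization
problem, and finishes with a chain of norm estimates. The shortest
earlier route we know omits the auxiliary problem: one quotes
\eqref{e:vi}, as Gonz\'alez-Sanz and Nutz do for polytopes
\cite[Lemma~2.2]{Gonz24}, and then applies the Cauchy--Schwarz
inequality. Both routes leave the essential step to \eqref{e:vi},
which is in fact equivalent to the theorem (Remark~\ref{r:vi}).

The contribution of this note is a proof that does without
\eqref{e:vi}. It produces a single scalar inequality in a parameter
$t\in(0,1]$, and the assertions of the theorem are read off at $t=1$
and as $t\downarrow0$. The devices are classical. Moving along a
segment is the textbook way to prove \eqref{e:vi} (see
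\cite[Theorem~3.16]{Baus17}), and the case $t=1$ is the usual estimate
for a regularized minimizer, recalled in \cite[Section~2]{Gonz24}. The
saving comes from applying the triangle inequality on the segment
before passing to the limit. The whole theorem then takes about as
much work as the prerequisite \eqref{e:vi} takes alone.

\section{Comparing linear minimizers and nearest points}

We need only the triangle inequality and the expansion
$\|a+b\|^2=\|a\|^2+2\scal{a}{b}+\|b\|^2$.

\begin{theorem}[{Woodstock \cite[Theorem~2]{Wood25}}]\label{t:main}
Take $x\in\HH$, $\lambda>0$, and $v\in\lmo_C(x)$, and put
$p=\proj_C(-\lambda x)$. Then $\|p\|\leq\|v\|$ and
\begin{equation}\label{e:bound}
0\leq\scal{p}{x}-\min_{c\in C}\scal{c}{x}
\leq\frac{\|p\|}{\lambda}\big(\|v\|-\|p\|\big).
\end{equation}
Moreover, for each $\varepsilon>0$,
\begin{equation}\label{e:eps}
\lambda\geq\frac{\min\{\delta_C\mu_C,\mu_C^2\}}{\varepsilon}
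\quad\Longrightarrow\quad
0\leq\scal{p}{x}-\min_{c\in C}\scal{c}{x}\leq\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
The error to be bounded is $g=\scal{p-v}{x}\geq0$. Put
$d=\|v\|-\|p\|$. For $t\in(0,1]$, the point $c=(1-t)p+tv$ lies in $C$
and has norm at most $\|p\|+td$. Since $p$ is nearest to $-\lambda x$,
we have $\|p+\lambda x\|^2\leq\|c+\lambda x\|^2$. Expanding the
squares and using $p-c=t(p-v)$ gives
\begin{equation}\label{e:key}
0\leq 2t\lambda g\leq\|c\|^2-\|p\|^2\leq 2t\|p\|d+t^2d^2.
\end{equation}
At $t=1$ we have $c=v$, so $\|p\|\leq\|v\|$. Dividing by $2t$ and
letting $t\downarrow0$ gives $\lambda g\leq\|p\|d$, which is
\eqref{e:bound}. Finally, $\|p\|\leq\mu_C$ and
$d\leq\min\{\|v-p\|,\|v\|\}\leq\min\{\delta_C,\mu_C\}$, whence
\eqref{e:eps}.
\end{proof}

\begin{corollary}[{Cost of an approximate LMO
\cite[Corollary~1]{Wood25}}]\label{c:cost}
Under Assumption~\ref{as:cost}, $L(\varepsilon)\leq P+1$ for every
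$\varepsilon>0$. In particular, $L(\varepsilon)\leq2P$ when $P\geq1$.
\end{corollary}

\begin{proof}
Fix $\lambda=1+\mu_C^2/\varepsilon$, which does not depend on $x$. By
\eqref{e:eps}, it suffices to multiply $x$ by $-\lambda$ and project.
\end{proof}

The next two remarks examine what any proof of Theorem~\ref{t:main}
has to contain.

\begin{remark}\label{r:vi}
Up to a translation, \eqref{e:vi} is the case $p=0$ of
\eqref{e:bound}. Indeed, let $q=\proj_C(y)$ and apply the theorem to
the set $C-q$ with $x=q-y$ and $\lambda=1$. Then
$p=\proj_{C-q}(y-q)=0$, so \eqref{e:bound} says that
$\min_{c\in C}\scal{c-q}{q-y}=0$, which is \eqref{e:vi}. Hence every
self-contained proof of the theorem also proves \eqref{e:vi}, and a
proof that quotes \eqref{e:vi} starts from an equivalent statement.
\end{remark}

\begin{remark}\label{r:nonconvex}
Convexity and the limit are needed only for \eqref{e:bound}. Let $C$
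be any nonempty compact set, let $v\in\lmo_C(x)$, and let $p\in C$
minimize $\frac12\|\cdot+\lambda x\|^2$ over $C$ to within $K\geq0$.
The comparison with $c=v$ alone gives
\begin{equation}\label{e:crude}
0\leq\lambda\scal{p-v}{x}
\leq K+\tfrac12\big(\|v\|^2-\|p\|^2\big)
\leq K+\min\big\{\delta_C\mu_C,\tfrac12\mu_C^2\big\}.
\end{equation}
With $K=0$, this already proves $\|p\|\leq\|v\|$, \eqref{e:eps}, and
Corollary~\ref{c:cost}, for nonconvex sets as well. For general $K$,
it removes the term $\frac12\delta_C^2$ from the bound
$K+\frac12\delta_C^2+\delta_C\mu_C$ of \cite[Theorem~12]{Hu26}, whose
proof starts from the same comparison.

In contrast, \eqref{e:bound} can fail once an arbitrarily short piece
of the segment from $p$ to $v$ is removed. Take
$C=\{0\}\cup[a,1]\subset\RR$ with $0<a<1$, $x=-a/4$, and $\lambda=1$.
Then $p=0$ and $v=1$, so the error is $a/4$ while the right-hand side
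of \eqref{e:bound} is zero.
\end{remark}

The exact result for polyhedral sets \cite[Proposition~3]{Wood25} is
proved there through strong duality and the stability of perturbation
functions. It also follows from Theorem~\ref{t:main}, because $v$ may
be chosen after $p$ is known. We choose it so that $\|v-p\|$ is at
most a constant times the error, which is the familiar weak sharpness
of linear programs \cite{Mang79,Burk93}. The resulting threshold is
that of \cite[Corollary~2.6]{Gonz24}. Recall that a compact polyhedral
subset of $\RR^n$ is the convex hull of a finite set
\cite[Theorem~1.1]{Zieg95}.

\begin{proposition}[One projection is an exact LMO on polyhedral sets]
\label{p:poly}
Let $C$ be the convex hull of a finite set $W$, and take $x\in\HH$ and
$u\in\lmo_C(x)$. Put $B=W\setminus\lmo_C(x)$ and choose $\gamma>0$
such that $\scal{w-u}{x}\geq\gamma$ for all $w\in B$. If
$\lambda>\delta_C\mu_C/\gamma$, then $p=\proj_C(-\lambda x)$ belongs
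to $\lmo_C(x)$ and has the least norm in that set.
\end{proposition}

\begin{proof}
Write $p$ as a convex combination $\sum_{w\in W}\alpha_w w$ and put
$\alpha=\sum_{w\in B}\alpha_w$. Replacing every $w\in B$ by $u$ in
this combination yields a point $v\in\lmo_C(x)$ with
$\scal{p-v}{x}\geq\gamma\alpha$ and $\|v-p\|\leq\delta_C\alpha$. By
\eqref{e:bound},
\[
\lambda\gamma\alpha\leq\|p\|\,\|v-p\|\leq\mu_C\delta_C\alpha.
\]
This forces $\alpha=0$, so $p=v\in\lmo_C(x)$. By Theorem~\ref{t:main},
no element of $\lmo_C(x)$ has smaller norm.
\end{proof}

\section{Conclusion}

\begin{remark}
Proposition~\ref{p:poly} recovers the count of $P+1$ operations for
exact linear minimization over a polyhedral set given in
\cite{Wood25}. As in that paper, the count treats $\lambda$ as
supplied. Here $\lambda$ depends on $x$ through $\gamma$, whereas in
Corollary~\ref{c:cost} one value serves for all $x$.
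\end{remark}

The error bound, the comparison of norms, and exactness on polyhedral
sets all follow from \eqref{e:key}. This note does not address
Woodstock's question of whether $P<L(0)$ can occur for a compact
convex set.

\end{document}
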